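# A Short Proof of the Fast Excess Risk Rate of Two-Layer ReLU Networks in Teacher-Student Settings

Claude

*Autonomous unpublished manuscript*

## Abstract

Akiyama and Suzuki showed that a two-layer ReLU network, trained by noisy gradient descent and then by plain gradient descent, learns a teacher of the same width with excess risk $O(\log n/n)$. We give a short, self-contained proof for the same algorithm. The noisy phase is compared with an explicit reversible Markov chain, so neither a diffusion nor a smooth objective is needed. A single stability estimate both locates the teacher and supplies the curvature for the second phase. The proof yields the sharper bound $O(md/n)$ for width $m$ and dimension $d$, and it requires a polynomial rather than an exponential sample size. To complete the comparison with kernel methods, we show that the minimax rate of linear estimators is exactly $n^{-3/(d+2)}$.

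## 1 Introduction

A statistical advantage of neural networks over kernel methods is most convincing when it holds for the output of a training algorithm. The teacher-student setting is a natural place to seek such a result. Even there, the loss of a ReLU network is non-convex and its empirical gradient is discontinuous.

Akiyama and Suzuki [1] treat both difficulties with a two-phase algorithm. Their main theorem bounds its excess risk by $O(\log n/n)$, and the proof has three layers. First, they compute the population gradient, prove smoothness, dissipativity and global uniform convergence of gradients, and adapt the Langevin theory of [15, 16]. Second, they pass from small risk to close parameters through lemmas of Zhou, Ge and Jin [20]. Third, they invoke the local convergence theorem of Zhang, Yu, Wang and Gu [19]. The last two inputs have substantial proofs of their own. Both are stated for positive output weights and must be transferred to signed teachers.

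In this paper we replace all three layers by direct arguments. We use only textbook facts: Hermite expansions, the Gaussian log-Sobolev inequality, basic properties of relative entropy, and Bernstein's inequality. Our contributions are as follows.

- We analyze phase I in discrete time and on the empirical loss itself. Reweighting a correlated Gaussian pair gives a reversible chain that mixes, concentrates on good parameters, and stays close to the algorithm.
- We prove that the weights depend on the network in a Lipschitz way near the teacher. The proof contracts one tensor with a vector orthogonal to all student neurons but one. Since the estimate is linear in the error, it also gives local curvature, and phase II becomes a perturbed linear recursion.
- We determine the minimax rate of linear estimators by averaging over rotations. This strengthens the lower bound of [1] for $d\ge3$ and corrects it for $d=2$.

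**Other related work.** Our auxiliary chain is a version of Zanella's locally balanced kernel [18]. Livingstone and Zanella [12] observe that linearizing such a kernel gives the Langevin update. We combine this with the perturbation idea of Holley and Stroock [9] and an entropy comparison in the style of [5, 15]. See [10] for another treatment of discontinuous gradients.

The Hermite formula for the risk appears in [6]. Our stability estimate is a quantitative form of Jennrich's uniqueness theorem [8]. Robust tensor uniqueness is developed in [4], and tensor arguments for ReLU identifiability appear in [2, 11]. The linearization in phase II follows the classical treatment of non-smooth estimating equations [14].

For linear estimators, Parhi and Nowak [13] obtain the analogous lower bound $n^{-3/(d+3)}$ on a $d$-dimensional ball by ridgelet analysis. Our averaging argument follows the spectral approach of Wu and Long [17] to approximation.

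### 1.1 Notations

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|$ for the norm of $L_2(P_X)$. The average over the sample is $\mathbb E_n$. With the parameters introduced below, put
$$s=\sigma_{\min},\qquad K=m/s,\qquad D=m(d+1),\qquad \delta=d^{-10}/10,\qquad \ell=(\log n)/n .$$
Positive constants $c,C$ depend only on the clipping level $R$ and the noise bound $U$. The letter $A$ denotes a polynomial factor $(d/s)^C$. All three may change from line to line. We do not optimize exponents.

## 2 Problem settings

Let $d\ge2$ and let $P_X$ be uniform on $\mathbb S^{d-1}$. The data are $n$ independent copies of $(x,y)$, where
$$x\sim P_X,\qquad y=f^\circ(x)+\xi .$$
The noise $\xi$ is independent of $x$, has mean zero and variance $v^2$, and satisfies $|\xi|\le U$. The excess risk of an estimator $\hat f$ under the square loss is $\|\hat f-f^\circ\|^2$.

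### 2.1 Model of true functions

Let $\sigma(t)=\max\{t,0\}$, $m\le d$ and $0<\sigma_{\min}<1$. The class $\mathcal F$ consists of the teachers
$$f^\circ(x)=\sum_{j=1}^m a_j^\circ\,\sigma(\langle w_j^\circ,x\rangle),\qquad a_j^\circ\in\{\pm1\},$$
for which $W^\circ=(w_1^\circ\ \cdots\ w_m^\circ)$ has singular values $1\ge\sigma_1\ge\dots\ge\sigma_m>\sigma_{\min}$. In particular, $s\le|w_j^\circ|\le1$. Set $\tilde\sigma=\prod_j(\sigma_j/\sigma_m)\ge1$.

## 3 Estimators

### 3.1 Linear estimators

A linear estimator has the form $\hat f=\sum_{i=1}^n y_i\varphi_i$, where the functions $\varphi_i\in L_2(P_X)$ depend only on $x_1,\dots,x_n$. Kernel ridge regression with any fixed kernel is an example.

### 3.2 Student networks trained by two-phase gradient descent

We use the algorithm of [1] without change. The student is
$$f(x;\theta)=\sum_{j=1}^m a_j\sigma(\langle w_j,x\rangle),\qquad \theta=(a_j,w_j)_{j\le m}\in\mathbb R^D .$$
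Gradients are computed with $\sigma'(t)=\mathbf 1\{t\ge0\}$.

**Phase I: noisy gradient descent.** Fix $R>1$. Let $\bar\theta$ be obtained by applying $t\mapsto R\tanh(t|t|/2R)$ to each coordinate of $\theta$. This map is strictly increasing, and its derivative is bounded and Lipschitz. Starting from $\theta^{(0)}\sim\rho_0$, perform $k^{(1)}$ updates
$$\theta\leftarrow\theta-\eta^{(1)}\nabla\Big[\tfrac12\mathbb E_n(y-f(x;\bar\theta))^2+\lambda|\theta|^2\Big]+\sqrt{2\eta^{(1)}/\beta}\;\zeta,\qquad \zeta\sim N(0,I_D).$$
The initial point, the successive vectors $\zeta$ and the data are independent.

**Phase II: vanilla gradient descent.** Replace $(a_j,w_j)$ by $(\operatorname{sign}\bar a_j,\ |\bar a_j|\bar w_j)$ and freeze the output weights. Until iteration $k^{(2)}$, update $W=(w_1\ \cdots\ w_m)$ by
$$W\leftarrow W-\eta^{(2)}\nabla\widehat{\mathcal R}(W),\qquad \widehat{\mathcal R}(W)=\tfrac12\mathbb E_n(y-f(x;\theta))^2 .$$
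The final network is $\hat f$.

## 4 Excess risk analysis and its comparison

### 4.1 Minimax lower bound for linear estimators

**Theorem 1.** *If $v>0$, then, up to factors independent of $n$,*
$$\inf_{\hat f\ \mathrm{linear}}\ \sup_{f^\circ\in\mathcal F}\ \mathbb E\|\hat f-f^\circ\|^2\asymp n^{-3/(d+2)} .$$

The proof is in Appendix A. The lower bound stated in [1] is $n^{-(d+2)/(2d+2)-\kappa}$ for every $\kappa>0$. Theorem 1 implies it for $d\ge3$. For $d=2$ the true rate is $n^{-3/4}$, so the stated bound fails for small $\kappa$. In every dimension $d\ge2$, linear estimators are polynomially slower than $1/n$.

### 4.2 Excess risk of the neural networks

For a small constant $c_0$ and a large constant $C_0$, we take
$$0<\epsilon_0\le\frac{c_0}{K^{100}d},\qquad \lambda=\frac{\epsilon_0}{d},\qquad \beta\ge\frac{d\log d}{\epsilon_0},\qquad n\ge\epsilon_0^{-C_0}. \tag{1}$$
Since $d/s\le1/\epsilon_0$, a large $C_0$ makes $n$ exceed any fixed power of $A/\epsilon_0$. We use this throughout the proofs.

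The analysis in [1] needs $\rho_0$ to have finite relative entropy with respect to a Gibbs measure. We need only a density, also written $\rho_0$. Choose $b\ge m^2$ such that
$$\lambda|\theta^{(0)}|^2+\beta^{-1}\log\rho_0(\theta^{(0)})\le b \tag{2}$$
with probability at least $1-\delta$. Such a $b$ always exists and does not depend on $n$. For standard Gaussian initialization, $b=m^2$ works by the chi-square tail bound. The schedule of phase I is
$$T=e^{C_0b\beta},\qquad 0<\eta^{(1)}\le T^{-4},\qquad k^{(1)}=\lceil T/\eta^{(1)}\rceil . \tag{3}$$

**Convergence in phase I.** The first phase has to reach only a fixed accuracy.

**Proposition 2.** *Fix an absolute constant $c_*\in(0,1]$ and put $\epsilon_*=c_*K^{-98}/d$. If $c_0$ is small enough and $C_0$ is large enough, then under (1)–(3), with probability at least $1-5\delta$,*
$$\|f(\cdot;\bar\theta^{(k^{(1)})})-f^\circ\|^2\le\epsilon_* .$$

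The proof is in Appendix B.

**Convergence in phase II and excess risk.** The next statement contains all the information about the landscape that we need.

**Proposition 3.** *There are absolute constants $c,C$ with the following property. If $\theta\in\mathbb R^D$ satisfies $\varepsilon:=\sqrt d\,\|f(\cdot;\theta)-f^\circ\|\le cK^{-10}$, then, after relabeling the student neurons,*
$$\operatorname{sign}a_j=a_j^\circ\ \text{ for all }j,\qquad \Big(\sum_j\big||a_j|w_j-w_j^\circ\big|^2\Big)^{1/2}\le CK^9\varepsilon .$$

We can now state the main theorem.

**Theorem 4.** *There are constants $c_0,C_0,C$, depending only on $R$ and $U$, such that the following holds for every $f^\circ\in\mathcal F$. Assume (1)–(3), and let*
$$0<\eta^{(2)}\le1,\qquad k^{(2)}-k^{(1)}\ge C_0\,dK^{18}(\log n)/\eta^{(2)} .$$
*Then, with probability at least $1-d^{-10}$,*
$$\|\hat f-f^\circ\|^2\le C\,\frac{v^2md+1}{n}. \tag{4}$$
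*The sample size condition $n\ge\lambda\epsilon_0^{-3}\exp(m^2/\epsilon_0)$ of [1] implies the one in (1). Under that condition, (4) gives the bound of [1]:*
$$\|\hat f-f^\circ\|^2\le\frac{C\log n}{n}\le C\,\frac{\tilde\sigma^2\sigma_{\min}^{-4}m^5\log n}{n}. \tag{5}$$

Proposition 3 and Theorem 4 are proved in Appendix C.

**Remark (the schedule).** The theorem in [1] abbreviates its schedule as $\beta=O(d/\epsilon_0)$, $k^{(1)}=C\lambda^{-2}\beta^{-1}e^{m^2\beta}$ and $k^{(2)}-k^{(1)}=\log(C'n/(\eta^{(2)})^2)$, with only upper bounds on the step sizes. This cannot be read literally, since sending both step sizes to zero would leave the network at its initialization. We have written out three kinds of factors that the supporting results in [1] also require.

1. Each iteration count is proportional to the reciprocal step size. The second is also proportional to the reciprocal local curvature.
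2. The exponent carries a constant. The log-Sobolev constant in [1] is $2\beta\lambda e^{-8R^4m^2\beta}$.
3. The inverse temperature carries a logarithm. The phase I error in [1] contains $\frac{md}{2\beta}\log(m^3d\beta/\lambda)$.

As in [1], the number of phase I iterations is independent of $n$ but exponential in a polynomial of $d$, $m$ and $1/\sigma_{\min}$.

## 5 Conclusion

The fast rate of two-phase gradient descent rests on two facts. A Langevin step is the linearization of an exactly reversible step, and the weights are Lipschitz functions of the network near the teacher. Together they give excess risk $O(md/n)$, while the best linear estimator has rate $n^{-3/(d+2)}$.

## A Proof of Theorem 1

This appendix is independent of the others, and its implicit constants may depend on $d,m,v$. Write $\sigma_u=\sigma(\langle u,\cdot\rangle)$. We use the following classical facts about spherical harmonics [3, Appendix D].

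- An orthonormal basis of the harmonics of degree $k\ge1$ has $N_k\asymp k^{d-2}$ elements, and their squares sum to $N_k$ at every point.
- If $Y$ has degree $k$, then $\mathbb E_{u\sim P_X}[Y(u)\sigma_u]=\alpha_kY$. Here $|\alpha_k|\asymp k^{-(d+2)/2}$ for even $k\ge2$, and $\alpha_k=0$ for odd $k\ge3$.

Put $J=\lceil2n^{1/(d+2)}\rceil$.

**Lower bound.** Fix the inputs and write $Sf=\sum_if(x_i)\varphi_i$. The conditional risk is $\|(S-I)f^\circ\|^2+v^2\sum_i\|\varphi_i\|^2$. Draw the teacher with a uniformly random orthonormal frame as weights and with independent uniform signs. The signs cancel the cross terms, so the average squared bias is $m\,\mathbb E_u\|(S-I)\sigma_u\|^2$.

Let $Y$ range over the $N\asymp J^{d-1}$ basis harmonics of even degree in $[2,J]$, and put $t=N^{-1}\sum_Y\langle SY,Y\rangle$. Bessel's inequality in the variable $u$, followed by Cauchy–Schwarz, gives
$$\mathbb E_u\|(S-I)\sigma_u\|^2\ge\sum_Y\alpha_{\deg Y}^2\|SY-Y\|^2\gtrsim\frac Nn(1-t)^2 .$$
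For the variance term,
$$N|t|=\Big|\sum_i\Big\langle\varphi_i,\sum_YY(x_i)Y\Big\rangle\Big|\le\sqrt N\sum_i\|\varphi_i\|,\qquad\text{so}\qquad\sum_i\|\varphi_i\|^2\ge\frac Nn\,t^2 .$$
Since $(1-t)^2+t^2\ge1/2$, the average risk is $\gtrsim N/n\asymp n^{-3/(d+2)}$ for every choice of inputs. Integrating over the inputs proves the lower bound.

**Upper bound.** Take $\hat f=\sum_{\deg Y\le J}\mathbb E_n[yY(x)]\,Y$, where the sum now includes all degrees up to $J$. Its variance is $\lesssim J^{d-1}/n$, and its squared bias is at most $m^2\sum_{k>J}N_k\alpha_k^2\lesssim J^{-3}$. Both are $\lesssim n^{-3/(d+2)}$. ∎

## B Proof of Proposition 2

Facts (F1)–(F4) and Lemma 5 are collected in Appendix D. Write $\eta=\eta^{(1)}$, $k=k^{(1)}$, and
$$L(\theta)=\|f(\cdot;\bar\theta)-f^\circ\|^2,\qquad V(\theta)=\frac\beta4\Big(\mathbb E_n(y-f(x;\bar\theta))^2-v^2\Big).$$
By (F1), $\|f(\cdot;\bar\theta)\|\le mR^2$, so $L\le Cm^2$. The square loss is bounded by $A$ and is $A$-Lipschitz in $\bar\theta\in[-R,R]^D$. Lemma 5 therefore gives, with probability at least $1-\delta$,
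$$\sup_\theta|V(\theta)-\beta L(\theta)/4|\le\beta\epsilon_0. \tag{6}$$
Fix data satisfying (6). With $q=1-2\lambda\eta$ and $\tau=2\eta/\beta$, one step of the algorithm has the kernel
$$P(\theta,\cdot)=N\big(q\theta-\tau\nabla V(\theta),\ \tau I\big).$$

### B.1 A reversible chain

Let $G$ be the law of $(\theta,\theta')$ when $\theta\sim\gamma:=N(0,\frac{\tau}{1-q^2}I)$ and $\theta'\mid\theta\sim N(q\theta,\tau I)$. Under $G$ the coordinate pairs are independent, exchangeable Gaussian pairs with correlation $q$. Their common variance is $1/(2\lambda\beta(1-\lambda\eta))$ and $\lambda\beta\ge\log2$, so the density of $\gamma$ satisfies
$$\gamma(\theta)\ge e^{-2D-\lambda\beta|\theta|^2}. \tag{7}$$

Define a probability measure by
$$d\Pi=Z^{-1}e^{-V(\theta)-V(\theta')}\,dG .$$
Let $\pi$ be its marginal, and let $Q(\theta,\cdot)$ be the conditional law of $\theta'$ given $\theta$. Since $\Pi$ is symmetric, $Q$ is reversible with respect to $\pi$.

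Let $\rho$ be $\rho_0$ conditioned on (2). The two laws differ by at most $\delta$ in total variation. From $|V|\le Cm^2\beta$, (2), (7) and $D\le\beta$, we obtain
$$M^{-1}G\le\Pi\le MG,\qquad \rho\le M\pi,\qquad\text{with } M=e^{Cb\beta}. \tag{8}$$
The quantities $A$, $\beta$, $1/\lambda$ and $1/\delta$ are also at most $e^{Cb\beta}$. Hence $T$ exceeds any fixed power of these and of $M$ when $C_0$ is large.

### B.2 The chain mixes

Let $h\in L_2(\pi)$ have mean zero. By (8) and (F2), for either sign,
$$\|h\|_\pi^2\pm\langle h,Qh\rangle_\pi=\tfrac12\mathbb E_\Pi\big(h(\theta)\pm h(\theta')\big)^2\ge\frac{1-q}{M}\operatorname{Var}_\gamma h\ge\frac{1-q}{M^2}\|h\|_\pi^2 .$$
Thus the self-adjoint operator $Q$ has norm at most $1-2\lambda\eta/M^2$ on mean-zero functions. Applying this to $d\rho/d\pi-1$ gives
$$\mathrm{TV}(\rho Q^k,\pi)\le Me^{-2\lambda T/M^2}\le\delta. \tag{9}$$

### B.3 The algorithm follows the chain

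Both $Q(\theta,\cdot)$ and $P(\theta,\cdot)$ are reweightings of $N(q\theta,\tau I)$. The first has weight $e^{-V(\theta')}$, and the second has weight $e^{-\langle\nabla V(\theta),\theta'\rangle}$. Since $V$ is Lipschitz and $P(\theta,\cdot)$ is Gaussian, (F3) gives
$$\mathrm{KL}\big(Q(\theta,\cdot)\,\|\,P(\theta,\cdot)\big)\le\frac\tau2\int|\nabla V(\theta')-\nabla V(\theta)|^2\,Q(\theta,d\theta'). \tag{10}$$
We claim that
$$\mathbb E_G|\nabla V(\theta')-\nabla V(\theta)|^2\le A\beta^2\sqrt\eta. \tag{11}$$

Each coordinate of $\nabla V/\beta$ is an average of terms $\psi(\theta)$ or $\psi(\theta)\mathbf 1\{\langle\bar w_j,x_i\rangle\ge0\}$, where $\psi$ is bounded by $A$ and $A$-Lipschitz. Also $\mathbb E_G|\theta'-\theta|^2\le2D\tau\le A\eta$. It therefore suffices to show that each indicator differs at $\theta$ and $\theta'$ with probability at most $d\sqrt\eta$.

Replace the $d$ coordinates of $w_j$ by those of $w_j'$ one at a time. The indicator is monotone in each coordinate. Given all other coordinate pairs, replacing $X$ by $X'$ can thus change it only if a fixed threshold $t$ lies between $X$ and $X'$. The Gaussians $X+X'$ and $X-X'$ are independent. Bounding the density of the first by its maximum gives
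$$\Pr\big(|X+X'-2t|\le|X-X'|\big)\le\sqrt{\frac{1-q}{1+q}}\le\sqrt\eta .$$
Summing over the $d$ replacements proves (11).

Since $\pi$ is invariant, $\rho Q^i\le M\pi$ for every $i$. The chain rule for relative entropy, with (8), (10) and (11), now yields
$$\mathrm{KL}(\rho Q^k\,\|\,\rho P^k)\le AM^2\beta\,k\eta^{3/2}\le2AM^2\beta/T\le\delta^2 .$$
By Pinsker's inequality,
$$\mathrm{TV}(\rho Q^k,\rho P^k)\le\delta. \tag{12}$$

### B.4 The invariant measure has small risk

By (6) and the nonnegativity of the covariance in (F2),
$$\pi(L>\epsilon_*)\le Z^{-1}e^{-\beta\epsilon_*/4+2\beta\epsilon_0},\qquad Z\ge\Big(\int e^{-V}d\gamma\Big)^2 .$$
Since $R>1$, some point with coordinates bounded by $C$ is clipped to the teacher's parameter. The function $L$ vanishes there and is $A$-Lipschitz. Hence $L\le\epsilon_*/4$ on a cube of side $1/A$ around that point, after enlarging $A$.

On this cube $V\le\beta\epsilon_*/16+\beta\epsilon_0$. By (7) and (1), the cube has $\gamma$-measure at least
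$$\exp\big(-CD\log(d/s)-C\lambda\beta D\big)\ge\exp(-CK\beta\epsilon_0).$$
As $K\epsilon_0\le(c_0/c_*)\epsilon_*$, a small $c_0$ gives
$$\pi(L>\epsilon_*)\le\exp(-\beta\epsilon_*/8+CK\beta\epsilon_0)\le e^{-10\beta\epsilon_0}\le d^{-10d}\le\delta. \tag{13}$$
Adding the errors from (2), (6), (9), (12) and (13) proves the proposition. ∎

## C Proof of Theorem 4

### C.1 Proof of Proposition 3

Write $f(x;\theta)=\sum_jp_j\sigma(\langle u_j,x\rangle)$ with $p_j=a_j|w_j|$ and $u_j=w_j/|w_j|$. If $w_j=0$, let $u_j$ be any unit vector. Put $T_k=\sum_jp_ju_j^{\otimes k}$, and define $p_j^\circ,u_j^\circ,T_k^\circ$ in the same way for the teacher.

By homogeneity, $\varepsilon$ is the $L_2$ distance between the two networks under standard Gaussian inputs. Hence (F2) gives
$$\varepsilon^2=\sum_{k\ge0}\hat\sigma_k^2\,|T_k-T_k^\circ|^2,$$
where $\hat\sigma_k$ are the Hermite coefficients of $\sigma$. Direct integration gives $\hat\sigma_1=1/2$ and $\hat\sigma_4=-(48\pi)^{-1/2}$. Therefore
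$$|T_1-T_1^\circ|\le2\varepsilon,\qquad|T_4-T_4^\circ|\le13\varepsilon. \tag{14}$$

**Directions.** Fix a student index $i$. The teacher's weights span an $m$-dimensional space, so this space contains a unit vector $z_i$ orthogonal to all $u_l$ with $l\ne i$. Since $\sum_j\langle u_j^\circ,z_i\rangle^2\ge s^2$, some $j=j(i)$ satisfies
$$\langle u_j^\circ,z_i\rangle^2\ge s^2/m\ge K^{-2}.$$
Choose $z'$ with $(W^\circ)^\top z'=e_j$ and $|z'|\le1/s$. Then
$$T_4(z_i,z_i,z',\cdot)\in\mathbb Ru_i,\qquad T_4^\circ(z_i,z_i,z',\cdot)=a_j^\circ\langle u_j^\circ,z_i\rangle^2\,u_j^\circ .$$
By (14), $\operatorname{dist}(u_j^\circ,\mathbb Ru_i)\le13K^3\varepsilon<1/K$. For $l\ne i$, in contrast, $\operatorname{dist}(u_j^\circ,\mathbb Ru_l)\ge|\langle u_j^\circ,z_i\rangle|\ge1/K$.

Thus $i\mapsto j(i)$ is injective, and we relabel so that $j(i)=i$. There are then signs $\nu_j\in\{\pm1\}$ with
$$|u_j-\nu_ju_j^\circ|\le19K^3\varepsilon,\qquad\text{and hence}\qquad|\langle u_j,z_j\rangle|\ge1/(2K). \tag{15}$$

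**Amplitudes.** Evaluate both fourth-order tensors at $z_j^{\otimes4}$. The student gives $p_j\langle u_j,z_j\rangle^4$. The teacher gives $\sum_ip_i^\circ\langle u_i^\circ,z_j\rangle^4$, which by (15) is within $76mK^3\varepsilon$ of
$$\sum_ip_i^\circ\langle u_i,z_j\rangle^4=p_j^\circ\langle u_j,z_j\rangle^4 .$$
So (14) and (15) give $|p_j-p_j^\circ|\le CK^8\varepsilon$. Since $1/K\le|p_j^\circ|\le1$, it follows that
$$\operatorname{sign}a_j=a_j^\circ,\qquad|a_jw_j-\nu_ja_j^\circ w_j^\circ|\le CK^8\varepsilon. \tag{16}$$

**Orientations.** We have $T_1=\sum_ja_jw_j$. Hence (14) and (16) give
$$\Big|\sum_j(1-\nu_j)a_j^\circ w_j^\circ\Big|\le CK^9\varepsilon<2s .$$
If some $\nu_j$ were $-1$, the left side would be at least $2s$, because $\sigma_m>s$. So every $\nu_j$ equals $1$, and (16) proves the proposition. ∎

### C.2 Linearization at the teacher

Fix the output weights at $a^\circ$, and let $f_W$ be the network with first layer $W$. Regard $W$ as a vector in $\mathbb R^{md}$ and put
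$$\phi_W(x)=\big(a_j^\circ\mathbf 1\{\langle w_j,x\rangle\ge0\}\,x\big)_{j\le m},\qquad\phi=\phi_{W^\circ},\qquad H=\mathbb E[\phi\phi^\top],\qquad\Delta=W-W^\circ .$$
Then $f_W=\langle W,\phi_W\rangle$, and
$$\nabla\widehat{\mathcal R}(W)=\mathbb E_nh_W-\mathbb E_n[\xi\phi],\qquad h_W:=(f_W-f^\circ)\phi_W-\xi(\phi_W-\phi). \tag{17}$$
Throughout this subsection $|\Delta|\le s/2$.

**Population error.** The angle between $w_j$ and $w_j^\circ$ is at most $\pi|\Delta_j|/(2s)$. By (F1), the event $F=\{\phi_W\ne\phi\}$ therefore has probability at most $K|\Delta|$. Outside $F$ we have $f_W-f^\circ=\langle\Delta,\phi\rangle$.

Put $S_\Delta(x)=\sum_j|\langle\Delta_j,x\rangle|$. This function dominates $|f_W-f^\circ|$, and it dominates $|\langle\Delta,\phi_{W'}\rangle|$ for every $W'$. By Cauchy–Schwarz and (F1),
$$S_\Delta\le\sqrt m\,|\Delta|,\qquad\|S_\Delta\|\le\sqrt{m/d}\,|\Delta|,\qquad\|S_\Delta\|_{L_4}\le3^{1/4}\sqrt{m/d}\,|\Delta| .$$
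The noise term in $h_W$ has mean zero. Hölder's inequality thus gives
$$\|f_W-f^\circ-\langle\Delta,\phi\rangle\|\le2\|S_\Delta\mathbf 1_F\|\le2K|\Delta|^{3/2}, \tag{18}$$
$$|\mathbb Eh_W-H\Delta|\le\sup_{|\Delta'|=1}2\,\mathbb E[S_\Delta S_{\Delta'}\mathbf 1_F]\le\frac{4K^2}{d}|\Delta|^{3/2}. \tag{19}$$

**Curvature.** Apply Proposition 3 to $W^\circ+t\Delta$ and let $t\downarrow0$. For small $t$ the relabeling is the identity, because the teacher's columns are distinct. By (18), the limit is $|\Delta|\le CK^9\sqrt d\,\|\langle\Delta,\phi\rangle\|$. Together with the bound on $\|S_\Delta\|$, this gives
$$\mu I\preceq H\preceq I,\qquad\mu=c_1K^{-18}/d, \tag{20}$$
for an absolute constant $c_1\in(0,1]$.

**Sampling error.** We have $|h_W|\le A$ and $\mathbb E|h_W|\le m|\Delta|+U\sqrt m\Pr(F)\le A|\Delta|$. Moving $W$ by at most $1/n$ changes $h_W$ by at most $m/n$, unless $|\langle w_j,x\rangle|\le1/n$ for some $j$. Since $|w_j|\ge s/2$, this exception has probability at most $A/n$ by (F1). Apply Lemma 5 to each coordinate. With probability at least $1-md/n\ge1-\delta$,
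$$|(\mathbb E_n-\mathbb E)h_W|\le A\big(\sqrt{\ell|\Delta|}+\ell\big)\le\frac{|\Delta|^{3/2}}d+A\ell^{3/4}\qquad\text{for all }|\Delta|\le s/2. \tag{21}$$
The last step is Young's inequality with exponents $3$ and $3/2$.

**Noise.** Define $\Delta_*=H^{-1}\mathbb E_n[\xi\phi]$. For a unit vector $z$, the variable $\xi\langle z,H^{-1/2}\phi\rangle$ is centered, has variance $v^2$, and is bounded by $A$. Apply (F4) with $u=Cmd$ on a $1/2$-net of the unit sphere with at most $5^{md}$ points. With probability at least $1-\delta$,
$$|H^{1/2}\Delta_*|\le Cv\sqrt{md/n}+A/n,\qquad\text{and hence}\qquad|\Delta_*|\le A\sqrt\ell. \tag{22}$$

Combining (17), (19), (21) and (22), we obtain, for all $|\Delta|\le s/2$ at once,
$$\big|\nabla\widehat{\mathcal R}(W)-H(\Delta-\Delta_*)\big|\le\frac{10K^2}{d}|\Delta-\Delta_*|^{3/2}+A\ell^{3/4}. \tag{23}$$

### C.3 Convergence in phase II

Put
$$r=\Big(\frac{d\mu}{20K^2}\Big)^2=\Big(\frac{c_1}{20}\Big)^2K^{-40}\le\frac s4 .$$
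The conclusion of Proposition 2 and the bounds (21) and (22) hold together with probability at least $1-7\delta\ge1-d^{-10}$. We work on this event. Since (23) is uniform in $W$, the two phases may use the same data.

At the end of phase I, Proposition 3 applies with $\varepsilon\le\sqrt{c_*}K^{-49}$. For a small absolute constant $c_*$, it shows that phase II starts, after relabeling, with $a=a^\circ$ and $|\Delta|\le r/2$. By (22) and (1), also $|\Delta_*|\le r/2$.

Write $\eta=\eta^{(2)}$, and let $t_k$ be the value of $|\Delta-\Delta_*|$ after $k$ steps of phase II. Then $t_0\le r$. If $t_k\le r$, then $|\Delta|\le s/2$ and the first term on the right of (23) is at most $\mu t_k/2$. By (20), $I-\eta H$ has operator norm at most $1-\eta\mu$. Therefore
$$t_{k+1}\le(1-\eta\mu/2)\,t_k+\eta A\ell^{3/4}.$$
By (1) we have $2A\ell^{3/4}/\mu\le r$. Induction now gives $t_k\le r$ for all $k$, and
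$$t_k\le e^{-\eta\mu k/2}+2A\ell^{3/4}/\mu .$$

The schedule provides $k\ge2(\log n)/(\eta\mu)$ steps. At the output, therefore, $t_k\le A\ell^{3/4}$ and $|\Delta|\le A\sqrt\ell$. From (18), (20) and (22),
$$\|\hat f-f^\circ\|\le|H^{1/2}\Delta_*|+t_k+2K|\Delta|^{3/2}\le Cv\sqrt{md/n}+A\ell^{3/4}.$$
The last term is at most $n^{-1/2}$ by (1). This proves (4).

Finally, decrease $c_0$ so that $e^{1/t}\ge t^{-C_0}$ for $0<t\le c_0$. Since $\lambda\epsilon_0^{-3}\ge1$, the sample size condition of [1] gives $\log n\ge m^2/\epsilon_0$. This implies both $n\ge\epsilon_0^{-C_0}$ and $\log n\ge md$. As $v\le U$, (5) follows from (4). ∎

## D Auxiliary lemmas

We use the following standard facts.

**(F1) The sphere.** For a unit vector $u$ and $x\sim P_X$,
$$\mathbb E\langle u,x\rangle^2=1/d,\qquad\mathbb E\langle u,x\rangle^4\le3/d^2,\qquad\Pr(|\langle u,x\rangle|\le t)\le C\sqrt d\,t .$$
The hyperplane $x^\perp$ separates two vectors at angle $\alpha$ with probability $\alpha/\pi$.

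**(F2) Hermite polynomials.** Let $\mathrm H_k$ be the orthonormal Hermite polynomials. If $X,X'$ are jointly Gaussian, standard, and have correlation $q$, then $\mathbb E[\mathrm H_k(X)\mathrm H_l(X')]=q^k\mathbf 1\{k=l\}$. For the law $G$ of Appendix B, expansion in products of these polynomials gives
$$0\le\operatorname{Cov}_G\big(h(\theta),h(\theta')\big)\le q\operatorname{Var}_\gamma h\qquad\text{for all }h\in L_2(\gamma).$$

**(F3) Gaussian log-Sobolev inequality [7].** Suppose that a probability measure $\nu$ has density $e^g$ with respect to $N(z,\tau I)$, where $g$ is Lipschitz. Then $\mathrm{KL}(\nu\,\|\,N(z,\tau I))\le\frac\tau2\int|\nabla g|^2\,d\nu$.

**(F4) Bernstein's inequality.** If $|g|\le B$ and $u>0$, then with probability at least $1-2e^{-u}$,
$$|(\mathbb E_n-\mathbb E)g|\le\sqrt{2u\,\mathbb Eg^2/n}+2Bu/n .$$

One routine consequence of (F4) serves both phases.

**Lemma 5.** *Let $2\le B\le n$, $p\le B$ and $\mathcal T\subset[-B,B]^p$. Let $(h_t)_{t\in\mathcal T}$ be real functions of $(x,y)$ bounded by $B$. Suppose that for every $t$ there is a function $\omega_t\ge0$ with $\mathbb E\omega_t\le B/n$ such that $|h_{t'}-h_t|\le\omega_t$ whenever $t'\in\mathcal T$ and $|t'-t|\le1/n$. Then, with probability at least $1-1/n$,*
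$$|(\mathbb E_n-\mathbb E)h_t|\le CB^2\big(\sqrt{\ell\,\mathbb E|h_t|}+\ell\big)\qquad\text{for all }t\in\mathcal T .$$

*Proof.* We may assume $\omega_t\le2B$. Take a $1/n$-net in $\mathcal T$ with at most $n^{CB}$ points. Apply (F4) with $u=CB\log n$ to $g=h_t$ and $g=\omega_t$ at every net point, using $\mathbb Eg^2\le2B\,\mathbb E|g|$. With probability at least $1-1/n$, the claimed bound holds on the net, and $\mathbb E_n\omega_t\le CB^2\ell$ there as well.

Moving from a net point $t$ to a point within distance $1/n$ changes $(\mathbb E_n-\mathbb E)h_t$ by at most $\mathbb E_n\omega_t+\mathbb E\omega_t\le CB^2\ell$. It changes $\mathbb E|h_t|$ by at most $B/n$. The bound therefore extends to all of $\mathcal T$. ∎
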